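\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\algnotext{EndProcedure}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\sDP}{\mathrm{DP}_{\mathrm{shuffled}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\title{A Simple Proof of Pure Differentially Private Summation\\ from Anonymous Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{shuffled} model, $n$ users send anonymous messages to an untrusted analyzer. Ghazi, Golowich, Kumar, Manurangsi, Pagh, and Velingker (2020) proved that the users' bits can be summed in this model under \emph{pure} $\eps$-differential privacy, with error $\tilde O(1/\eps^{3/2})$ and $O((\log n)/\eps)$ one-bit messages per user in the worst case. We give short, self-contained proofs of this theorem and its two companions.
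\begin{itemize}
\item For binary summation, our whole analysis rests on one three-line calculation about truncated negative binomial noise. It keeps the worst-case communication bound and lowers the error to the optimal $O(1/\eps)$, which answers a question of Ghazi, Kumar, and Manurangsi. The same improvement follows for real summation.
\item For the $\Omega_\eps(\sqrt{\log n})$ communication lower bound, we replace the original linear programming duality argument by the choice of a single extremal point.
\end{itemize}
\end{abstract}

\section{Introduction}

\emph{Differential privacy (DP)}~\cite{DMNS06} limits how much a computation can reveal about any one participant. Its cost depends on who is trusted. In the \emph{central} model a curator sees the data and can sum $n$ bits with error $\Theta(1/\eps)$. In the \emph{local} model nobody is trusted, and the error grows to $\Omega_\eps(\sqrt n)$~\cite{BNO08,CSS12}. The \emph{shuffled} model~\cite{BEM17,CSU19,EFM19}, denoted $\sDP$, assumes only a channel that delivers all messages in random order.

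\paragraph{Pure- and Approximate-DP.}
\emph{Pure} DP requires that changing one input changes the probability of every event by a factor of at most $e^\eps$. \emph{Approximate} DP also tolerates a small additive term. A proof of pure privacy therefore cannot discard unlikely outcomes. When communication is bounded, it has to control the distribution of the analyzer's view all the way to the edge of its support.

\paragraph{Summation.}
Ghazi et al.~\cite{GGK20} gave the first pure-$\sDP$ protocol for binary summation with error independent of $n$. Its error is $O(\sqrt{\log(1/\eps)}/\eps^{3/2})$, and every user sends $O((\log n)/\eps)$ bits. The proof expands an $n$-fold convolution by the number of users who add noise, and compares the terms through several counting and anti-concentration lemmas. Cheu and Yan~\cite{CY21} reached error $O(1/\eps)$ with polynomially many messages.

The closest work to ours, and the simplest earlier analysis we know, is by Ghazi, Kumar, and Manurangsi~\cite{GKM24}. They obtain error $O(1/\eps)$ with $O((\log n)/\eps)$ messages \emph{in expectation}. Their users hold negative binomial noise shares whose sum is exactly geometric. These shares are unbounded, so the result does not recover the worst-case guarantee of~\cite{GGK20}. They suggest truncating the shares, but leave the privacy of the resulting protocol open because the convolutions are hard to handle. This leaves the following question.

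\begin{question}
Is there an accurate pure-$\sDP$ summation protocol that has both logarithmic worst-case communication and a simple analysis?
\end{question}

\subsection{Main Results}

We show that there is. Our first result contains the main theorem of~\cite{GGK20}, including its dependence on $\eps$.

\begin{theorem}[\bf Pure Binary Summation]\label{th:bin-informal}
For every $0<\eps\le O(1)$, binary summation has a non-interactive $\eps$-$\sDP$ protocol with expected error $O(1/\eps)$ in which each user always sends $O((\log n)/\eps)$ one-bit messages.
\end{theorem}

The bit-by-bit reduction of~\cite{GGK20} carries this over to inputs in $[0,1]$.

\begin{theorem}[\bf Pure Real Summation]\label{th:real-informal}
For every $0<\eps\le O(1)$, real summation has a non-interactive $\eps$-$\sDP$ protocol with expected error $O(1/\eps)$ in which each user always sends $O((\log^3 n)/\eps)$ messages of $O(\log\log n)$ bits.
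\end{theorem}

We also shorten the proof of the remaining main result of that paper. This part is independent of the protocols.

\begin{theorem}[\bf Communication Lower Bound~\cite{GGK20}]\label{th:lb-informal}
A non-interactive $\eps$-$\sDP$ protocol that sums bits with expected error $n^{1/2-\Omega(1)}$ needs $\Omega_\eps(\sqrt{\log n})$ bits per user in the worst case.
\end{theorem}

\subsection{Implications}

\paragraph{Worst-Case vs Expected Communication.}
Theorem~\ref{th:bin-informal} shows that the communication bound of~\cite{GKM24} can be met on every execution while keeping error $O(1/\eps)$. This answers the first open question in Section~5 of the arXiv version of that paper.

\paragraph{Shuffled vs Central Protocols.}
By Theorems~\ref{th:bin-informal} and~\ref{th:real-informal}, the communication already spent in~\cite{GGK20} suffices to match the central model's error up to a constant factor, for both bits and reals.

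\subsection{Overview of Techniques}

\paragraph{Binary Summation Protocol.}
Each user perturbs their bit by the difference of two negative binomial shares, each conditioned to be at most $L$, and sends the result in unary. Let $g$ be the probability mass function (PMF) of the sum of $n$ such shares. We never compute $g$. Our observation is that truncation has a one-sided effect: \emph{the function $g$ decays exactly at rate $e^{-\eps}$ on $\{0,\dots,L\}$, and at least that fast afterwards.}

Up to $L$, then, a shift by one is hidden exactly as it would be by geometric noise. Past $L$ it need not be hidden, but there $g(t)$ is tiny compared with $g(t-L)$. We therefore let each user, with tiny probability, replace their input by a \emph{decoy} at distance about $L$. An outcome in the tail is then explained far better by a decoy than by the true input, whichever input that is.

Splitting geometric noise into negative binomial shares is standard~\cite{GX17,BBGN20}. Rare input-independent behavior is the source of pure privacy in both~\cite{GGK20} and~\cite{GKM24}, and the latter also pays for a bad ratio with probability mass at a distant point. In the central model, Balcer and Vadhan~\cite{BV18} repair truncated noise by mixing in a uniform output. Our contribution is the one-sided estimate and the decoys that exploit it.

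Compared with~\cite{GKM24}, the view is one integer instead of two, there is no Poisson ``flooding'' noise to analyze, and the privacy budget is not split. In addition, the two directions of the privacy inequality are mirror images, so only one needs a calculation.

\paragraph{Real Summation Protocol.}
As in~\cite{GGK20,GKM24}, each binary digit is summed separately, and the leading digits receive larger privacy budgets. Only our choice of budgets differs.

\paragraph{Lower Bound.}
We keep the outline of~\cite{GGK20}. Privacy makes the moment generating functions (MGFs) of a user's two output distributions comparable. This forces the distributions to overlap, and overlap forces error. For the middle step,~\cite{GGK20} combine one inequality for each possible output into a dual certificate with Gaussian weights. We use the same weights to select one output, and need only its inequality.

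\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:bin} contains the entire proof of Theorem~\ref{th:bin-informal}. Sections~\ref{sec:lb} and~\ref{sec:real} treat the lower bound and real summation, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Shuffled Model of Privacy.}
A dataset $X=(x_1,\dots,x_n)$ assigns one input to each of $n\ge2$ users. In a non-interactive protocol, every user applies the same \emph{randomizer} to their input, with private randomness, and obtains a multiset of messages. The \emph{analyzer} receives all the messages in uniformly random order and estimates $\sum_i x_i$. We call this sequence its \emph{view}. The \emph{expected error} is the maximum over $X$ of the expected absolute error of the estimate.

\begin{definition}[\cite{CSU19,EFM19}]
A protocol is $\eps$-$\sDP$ if $\Pr_X[\text{view}=v]\le e^\eps\Pr_{X'}[\text{view}=v]$ for all $v$ and all datasets $X,X'$ that differ in one input.
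\end{definition}

If users send at most $m$ messages from an alphabet of size $k\ge2$, the \emph{communication complexity} is $m\log_2k$.

\section{Pure Binary Summation Protocol via Shuffling}\label{sec:bin}

We prove Theorem~\ref{th:bin-informal} with explicit constants.

\begin{theorem}\label{th:bin}
For all $n\ge2$ and $\eps\in(0,1]$, binary summation has an $\eps$-$\sDP$ protocol with expected error at most $6/\eps$ in which each user sends a fixed number, at most $12(\ln n)/\eps+5$, of one-bit messages.
\end{theorem}

For $\eps>1$, one runs the protocol for $\eps=1$. For $\eps<1/n$, sending nothing and answering $0$ has error at most $n<1/\eps$. So we assume $1/n\le\eps\le1$.

\subsection{The Protocol}

Set $q=e^{-\eps}$, $p=1/n^2$, and $L=\lceil 3(\ln n)/\eps\rceil$. Then
\begin{equation}\label{eq:param}
q^L\le n^{-3}\le \eps p\le (e^\eps-1)\,p.
\end{equation}
Let $f$ be the PMF supported on $\{0,\dots,L\}$ and determined by
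\begin{equation}\label{eq:share}
(j+1)\,f(j+1)=q\,(j+1/n)\,f(j)\qquad\text{for }0\le j<L.
\end{equation}
This is a negative binomial distribution conditioned to be at most $L$, but we use nothing about it beyond~\eqref{eq:share}. The protocol is given in Algorithms~\ref{alg:rand} and~\ref{alg:an}. Since $-2L\le Y\le 2L+1$, the randomizer is well defined and sends exactly $4L+1\le 12(\ln n)/\eps+5$ bits.

\begin{algorithm}[ht]
\caption{Randomizer.}\label{alg:rand}
\begin{algorithmic}[1]
\Procedure{BinaryRandomizer$_{\eps,n}$}{$x$}
\State $U\gets x$ with probability $1-2p$, and each of the decoys $-L$ and $L+1$ with probability $p$
\State Sample $Z,Z'\sim f$, independently of each other and of $U$
\State $Y\gets U+Z-Z'$
\State \Return $2L+Y$ ones and $2L+1-Y$ zeros
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Analyzer.}\label{alg:an}
\begin{algorithmic}[1]
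\Procedure{BinaryAnalyzer$_{\eps,n}$}{$R$}
\State \Return (number of ones in $R$) $-\ 2Ln$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and Privacy Analysis}

Mark the variables of user $i$ with a subscript $i$. The analyzer outputs
\[
T=\sum_{i}Y_i=\sum_i U_i+G-G',\qquad\text{where } G=\sum_iZ_i\ \text{ and }\ G'=\sum_iZ_i'.
\]
Let $g(t)=\Pr[G=t]$ for $t\in\Z$. The following is all we need to know about $g$. It is proved in Section~\ref{sec:tail}.

\begin{lemma}\label{lem:tail}
For every integer $t\ge0$ we have $g(t+1)\le q\,g(t)$, with equality if $t<L$.
\end{lemma}

It implies that $G$ alone provides one direction of privacy. Write $U^b$ for a copy of $U$ on input $b$, independent of $G$.

\begin{lemma}\label{lem:ratio}
For every $t\in\Z$ we have $\Pr[U^1+G=t]\le e^\eps\Pr[U^0+G=t]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:bin}]
The messages were counted above.

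\medskip\noindent\textbf{Proof of accuracy.}
By Lemma~\ref{lem:tail}, $\E[G]=\sum_{t\ge0}(t+1)g(t+1)\le q(\E[G]+1)$. Hence $\E[G]\le 1/(e^\eps-1)\le1/\eps$. For either input, $\E|U_i-x_i|=p(2L+1)$. The triangle inequality and $(\ln n)/n\le 1/e$ give
\[
\E\Big|T-\sum_ix_i\Big|\le 2\,\E[G]+np(2L+1)\le\frac2\eps+\frac{6\ln n+3}{n\eps}\le\frac6\eps .
\]

\noindent\textbf{Proof of privacy.}
Given $T$, the view is a uniformly random string of $n(4L+1)$ bits with $T+2Ln$ ones. It is thus enough to compare the laws of $T$. Let $X,X'$ differ only in that $x_i=1$ and $x_i'=0$. Write $T=(U_i+G)+W$. The remainder $W=\sum_{j\ne i}U_j-G'$ is independent of $U_i+G$ and has the same law under $X$ and $X'$. Conditioning on $W$ and applying Lemma~\ref{lem:ratio} gives
\begin{equation}\label{eq:oneway}
\Pr_X[T=t]\le e^\eps\Pr_{X'}[T=t]\qquad\text{for all }t\in\Z.
\end{equation}
For the reverse inequality, note that $1-Y=(1-U)+Z'-Z$ on input $x$ has the law of $Y$ on input $1-x$. So complementing all inputs turns the law of $T$ into that of $n-T$. Applying~\eqref{eq:oneway} to the complemented pair $(\overline{X'},\overline X)$ at the point $n-t$ gives $\Pr_{X'}[T=t]\le e^\eps\Pr_X[T=t]$.
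\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
For every $t\in\Z$,
\begin{equation}\label{eq:shift}
g(t-1)\le e^\eps g(t)+q^L g(t-L-1).
\end{equation}
Indeed, for $t\le0$ the left side is zero. For $1\le t\le L$ it equals the first term on the right, by Lemma~\ref{lem:tail}. For $t>L$ it is at most the second term, by $L$ applications of Lemma~\ref{lem:tail}. Therefore
\begin{align*}
\Pr[U^1+G=t]&=(1-2p)\,g(t-1)+p\,g(t-L-1)+p\,g(t+L)\\
\text{(by~\eqref{eq:shift})}\quad&\le e^\eps(1-2p)\,g(t)+(p+q^L)\,g(t-L-1)+p\,g(t+L)\\
\text{(by~\eqref{eq:param})}\quad&\le e^\eps\big[(1-2p)\,g(t)+p\,g(t-L-1)+p\,g(t+L)\big]\\
&=e^\eps\Pr[U^0+G=t].\qedhere
\end{align*}
\end{proof}

\subsection{One Tail Suffices: Proof of Lemma~\ref{lem:tail}}\label{sec:tail}

We use the symmetry identity familiar from Panjer's recursion~\cite{Pan81}.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $h$ be the PMF of $Z_2+\dots+Z_n$. The $Z_i$ are i.i.d., so $Z_1$ has mean $t/n$ given $G=t$. That is, $\sum_{j=0}^t j f(j)h(t-j)=\frac tn\, g(t)$ for every $t\ge0$. Using this at $t+1$ and then at $t$,
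\begin{align*}
\frac{t+1}{n}\,g(t+1)&=\sum_{j=0}^{t}(j+1)f(j+1)\,h(t-j)\\
&\le q\sum_{j=0}^{t}\Big(j+\frac1n\Big)f(j)\,h(t-j)\\
&=q\,\frac{t+1}{n}\,g(t).
\end{align*}
In the middle step, the terms with $j<L$ agree by~\eqref{eq:share}, and for $j\ge L$ we have $f(j+1)=0$. If $t<L$, only terms with $j<L$ occur, so equality holds.
\end{proof}

This completes the proof of Theorem~\ref{th:bin-informal}.

\begin{remark}
The lemma has an urn interpretation. Consider a P\'olya urn with $n$ colors of initial weight $1/n$, where each draw adds weight $1$ to the color drawn. Then $g(t)/q^t$ is proportional to the probability that no color appears more than $L$ times in the first $t$ draws. This probability is $1$ up to time $L$ and can only fall afterwards.
\end{remark}

\section{Lower Bound for Binary Summation}\label{sec:lb}

We prove the following explicit form of Theorem~\ref{th:lb-informal}.

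\begin{theorem}\label{th:lb}
If each user sends at most $m$ messages from an alphabet of size $k\ge2$, then an $\eps$-$\sDP$ protocol for binary summation has expected error at least $\frac{\sqrt n}{16e^\eps}(12ke^\eps)^{-m^2}$.
\end{theorem}

For fixed $\eps,\chi>0$, error $O(n^{1/2-\chi})$ thus forces $(m\log_2k)^2\ge m^2\log_2k=\Omega_{\eps,\chi}(\log n)$, which is Theorem~\ref{th:lb-informal}.

\subsection{From Pure-DP to Comparable MGFs}

This step is taken from~\cite{GGK20}. Record a user's messages as a histogram $y\in\Z_{\ge0}^k$. Its Euclidean norm satisfies $\|y\|\le m$. Let $P_b$ be the PMF of the histogram on input $b$, and let $M_b(\theta)=\sum_yP_b(y)e^{\langle\theta,y\rangle}$. On the dataset $(0,\dots,0,b)$, the histogram of the view has MGF $M_0^{n-1}M_b$. Privacy gives $M_0^{n-1}M_b\le e^\eps M_0^{n-1}M_{1-b}$, and so
\begin{equation}\label{eq:mgf}
M_b(\theta)\le e^\eps M_{1-b}(\theta)\qquad\text{for all }\theta\in\R^k\text{ and }b\in\{0,1\}.
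\end{equation}

\subsection{From Comparable MGFs to the Lower Bound}

\begin{lemma}\label{lem:overlap}
If~\eqref{eq:mgf} holds, then some histogram $u$ has $\min\{P_0(u),P_1(u)\}\ge\gamma:=\frac1{4e^\eps}(12ke^\eps)^{-m^2}$.
\end{lemma}

That such an overlap forces error goes back to~\cite{CSS12}. We include a short proof.

\begin{proof}[Proof of Theorem~\ref{th:lb}]
Draw the inputs independently and uniformly. By Lemma~\ref{lem:overlap}, we may implement the randomizer as follows. With probability $\gamma$, independently of the input $x$, the user is \emph{hidden} and sends $u$. Otherwise the user samples from $(P_x-\gamma\mathbf 1_u)/(1-\gamma)$, where $\mathbf 1_u$ is the point mass at $u$.

Condition on the set of hidden users, on the inputs and messages of the other users, and on the randomness of the shuffler and the analyzer. The estimate is now fixed, while the $K$ hidden inputs are still uniform. So the error is $|a-S/2|$, where $a$ is a constant and $S$ is a sum of $K$ independent uniform signs. Since $S$ is symmetric, $\E|a-S/2|\ge\E|S|/2$. H\"older's inequality $\E[S^2]\le(\E|S|)^{2/3}(\E[S^4])^{1/3}$, with $\E[S^2]=K$ and $\E[S^4]\le3K^2$, gives $\E|S|\ge\sqrt{K/3}$. The conditional expected error is thus at least $\sqrt K/4\ge K/(4\sqrt n)$. As $\E[K]=\gamma n$, the expected error is at least $\gamma\sqrt n/4$.
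\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $\rho=\ln(12ke^\eps)$. Comparison with a geometric series gives $\sum_{j\in\Z}e^{-\rho j^2}\le1+3e^{-\rho}$. Since $e^z-1\le2z$ on $[0,1]$,
\[
\sigma:=\sum_{v\in\Z^k\setminus\{0\}}e^{-\rho\|v\|^2}\le(1+3e^{-\rho})^k-1\le6ke^{-\rho}=\tfrac12e^{-\eps}.
\]
Choose the pair $(b,u)$ that maximizes $P_b(u)e^{\rho\|u\|^2}$. Then for every $y$,
\begin{equation}\label{eq:extremal}
P_{1-b}(y)\le P_b(u)\,e^{\rho\|u\|^2-\rho\|y\|^2}.
\end{equation}
Summing over $y$ gives $1\le P_b(u)e^{\rho m^2}(1+\sigma)$, so $P_b(u)\ge\frac12e^{-\rho m^2}\ge\gamma$.

Completing the square turns~\eqref{eq:extremal} into $P_{1-b}(y)e^{2\rho\langle u,y-u\rangle}\le P_b(u)e^{-\rho\|y-u\|^2}$. Now apply~\eqref{eq:mgf} at $\theta=2\rho u$, keeping only the term $y=u$ on its left side:
\[
P_b(u)\le e^\eps\sum_yP_{1-b}(y)\,e^{2\rho\langle u,y-u\rangle}\le e^\eps P_{1-b}(u)+e^\eps\sigma P_b(u).
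\]
As $e^\eps\sigma\le\frac12$, we get $P_{1-b}(u)\ge\frac12e^{-\eps}P_b(u)\ge\gamma$.
\end{proof}

\section{From Binary Summation to Real Summation}\label{sec:real}

\begin{proof}[Proof of Theorem~\ref{th:real-informal}]
As before, we may assume $\eps\le1$. Expand each input as $x=\sum_{j\ge1}2^{-j}x[j]$ with $x[j]\in\{0,1\}$. Set $J=\lceil\log_2n\rceil$ and
\[
\eps_j=\frac\eps3\Big(\frac1{j^2}+\frac1J\Big)\qquad\text{for }j=1,\dots,J.
\]
For each $j$, the users independently run the protocol of Theorem~\ref{th:bin} on the bits $x_i[j]$ with parameter $\eps_j$, and tag the messages with $j$. The analyzer obtains an estimate $T_j$ from each run and outputs $\sum_j2^{-j}T_j$.

The view is a random interleaving of the $J$ independent views. Their probability ratios multiply, so the privacy parameter is at most $\sum_j\eps_j\le\frac\eps3(2+1)=\eps$.

Dropping the digits after the $J$th changes the sum by at most $n2^{-J}\le1$. The expected error is therefore at most
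\[
1+\sum_{j=1}^J2^{-j}\,\frac6{\eps_j}\le1+\frac{18}\eps\sum_{j\ge1}\frac{j^2}{2^j}=1+\frac{108}\eps .
\]

Since $\eps_j\ge\eps/(3J)$, each run uses $O(J(\log n)/\eps)$ messages per user, for a total of $O((\log^3n)/\eps)$. There are $2J$ possible messages, so each takes $O(\log\log n)$ bits.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:conc}

Truncating negative binomial shares can only speed up the decay of their sum, and a rare decoy makes fast decay harmless. Together these two facts give pure private summation with optimal error and bounded communication. Some questions from earlier work are not addressed by our arguments.
\begin{itemize}
\item For constant $\eps$, where between $\sqrt{\log n}$ and $\log n$ does the worst-case communication of accurate binary summation lie~\cite{GGK20}?
\item Can real summation be done with $O_\eps(\log n)$ bits per user? Summing the digits separately cannot achieve this~\cite{GGK20}.
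\item Does a superconstant lower bound hold for expected communication~\cite{GKM24}? Lemma~\ref{lem:overlap} relies on the bound $\|u\|\le m$.
\end{itemize}

\end{document}
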